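\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{stmaryrd}
\usepackage{mathpazo}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{The Gradients of Differentiable Graph Tests \\ Converge, Explode or Vanish at Sharp Temperature Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Djolonga and Krause made the Friedman-Rafsky and $k$-nearest neighbour statistics differentiable by replacing the optimal graph with a Gibbs distribution at temperature $\lambda$, and used them to train generative models.
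The classical statistics estimate an $f$-divergence, but their gradients are zero almost everywhere.
We ask whether the gradients of the smoothed statistics estimate the gradient of that divergence.
For $n$ points drawn from smooth positive densities on a cube of dimension $d\geq2$, and $\lambda\to0$, we find the same three phases for both tests.
The gradient is consistent if $\lambda\gg n^{-1+1/d}$.
It diverges in probability if $n^{-1-1/d}/\log n\ll\lambda\ll n^{-1+1/d}$, and it tends to zero at lower temperatures.
Thus, for $d\geq 3$, the correct gradient is obtained even when smoothing affects a vanishing fraction of the edges.
We also prove that the expected degrees in both Gibbs graphs are bounded, uniformly over all point sets in $\R^d$ and all temperatures.
\end{abstract}

\section{Introduction}
Our subject is the gradient that a graph test supplies to a generative model.
Suppose that we have a sample $X_1$ from a target distribution $P$, and a sample $X_2$ from a model $Q$ whose points depend smoothly on a parameter $\theta$.
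A graph test builds the minimum spanning tree or the $k$-nearest neighbour graph of the $n$ pooled points, and counts the edges between the two samples.
After normalization, this count converges to an affine function of an $f$-divergence between $P$ and $Q$.
One would therefore like to fit $\theta$ by following its gradient, but the count is piecewise constant.
\citet{dk} removed this obstacle by averaging the count over a Gibbs distribution on graphs, which returns the classical graph as its temperature $\lambda$ goes to zero.

This does not yet connect the resulting algorithm to the divergence.
Training uses only derivatives, and convergence of a statistic says nothing about its derivative, as the classical count itself shows.
We are led to the following question: \emph{for which temperatures does the gradient of the smoothed statistic converge to the gradient of the divergence?}

One might expect that $\lambda$ has to exceed the spacing $n^{-1/d}$ between the points, so that each point averages over many neighbours, as in kernel estimation.
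We show that the threshold is $n^{-1+1/d}$, which is much smaller when $d\geq3$.
Just above it, two independent Gibbs graphs share all but $n^{2/d+o(1)}$ of their edges, and these few uncertain edges carry the whole gradient.
Below the threshold the gradient explodes.
It approaches the classical value zero only after a second threshold, at $n^{-1-1/d}/\log n$.
The main difficulty is the spanning tree, in which moving one point can affect edges arbitrarily far away.
We control the fluctuations of the gradient without any quantitative bound on this dependence.

\paragraph{Related work.}
The Friedman-Rafsky (FR) test is from \cite{fr}, and the limits of the classical FR and $k$-NN statistics were found by \citet{hp} and by \citet{schilling,henze}.
Their detection thresholds have been studied by \citet{bhatta}, and for growing $k$ by \citet{kanekar}.
\citet{berisha} estimate Fisher information from values of the FR statistic at perturbed parameters.
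All of these results concern values of the statistics.
We know of no earlier consistency result for the gradients of the smoothed tests, at any temperature.
The bias of sample gradients of other discrepancies is discussed in \cite{bellemare,binkowski}.
For a discrete problem of fixed size, it is well known that a sharper relaxation has noisier gradients \cite{jang,suh}, and \citet{suh} stress that such gradients can be nearly zero in most draws although their mean is not.
\citet{berthet} analyze the dependence on the temperature for a different smoothing of combinatorial solvers.
In our setting the size of the discrete problem grows while the temperature falls.

Several ideas in our proofs come from elsewhere.
The picture of a cold spanning tree as a collection of nearly tied pairs of edges appears in \citet{read}.
We count such pairs by a monotone variation, in the manner of \citet{wegner}.
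Our degree bound starts from the cone argument of \citet{stone}, which has a counterpart for kernel weights \cite{devroye}, and from the matrix-tree formula for the expected degree (see e.g.\ \cite{fita}).
The variance bound uses a finite-dimensional form of the isometry for Skorokhod integrals \cite{nualart}.
Uniqueness of infinite clusters has been used to localize minimum spanning trees by \citet{kestenlee}.

\section{Smoothed Graph Tests}\label{sec:background}
We first recall the construction of \cite{dk}.
Let $x_1,\dots,x_n\in\R^d$ be the pooled points, and put $s_i=1$ if $x_i\in X_2$ and $s_i=0$ otherwise.
For the FR test, the edges are the unordered pairs of points, and a set $U$ of edges is valid if it is a spanning tree.
For the $k$-NN test, the edges are the ordered pairs, each \emph{owned} by its first point, and $U$ is valid if every point owns exactly $k$ of its edges.
A valid set has $m=n-1$ or $m=kn$ edges, respectively.
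Writing $|e|$ for Euclidean length, we give each valid $U$ a probability proportional to $\exp(-\sum_{e\in U}|e|/\lambda)$, and we let $\mu_e$ be the probability that $e\in U$.
The smoothed statistic is
\[
T^\lambda=\sum_e\mu_e\Delta_e,\qquad \Delta_e=s_i+s_j-2s_is_j\ \text{ if $e$ has end points $i,j$}.
\]
Let $K_{ef}$ be the covariance of the indicators $\llbracket e\in U\rrbracket$ and $\llbracket f\in U\rrbracket$, and let $v_e=K_{ee}=\mu_e(1-\mu_e)$.
Distinct edges have $K_{ef}\leq0$.
For trees this follows from the transfer current theorem \cite[Ch.~4]{lp}.
For $k$-NN, edges with different owners are independent, and for a common owner it is Newton's inequality.
Since $|U|$ is constant, we have
\begin{equation}\label{eqn:cov}
\frac{\partial\mu_e}{\partial|f|}=-\frac{K_{ef}}{\lambda},\qquad \sum_fK_{ef}=0,\qquad \sum_{f\neq e}|K_{ef}|=v_e .
\end{equation}

\paragraph{Assumptions.}
Fix $d\geq2$, $k\geq1$ and $\alpha\in(0,1)$.
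The samples consist of $n_1=\lfloor\alpha n\rfloor$ and $n_2=n-n_1$ independent points with densities $p$ and $q$, which are positive and $C^2$ on $\Omega=[0,1]^d$.
When $\theta$ changes, a generated point at $x$ moves with velocity $V(x)$.
We assume that $V$ is $C^2$ and tangent to the faces of $\Omega$, as is the case for a generator given by a smooth family of diffeomorphisms of the cube.
For a vector of parameters, the results apply to each coordinate.
We always assume that $\lambda=\lambda_n\to0$ and that $n$ is large.
Positive constants $c,C$ may depend on $d,k,\alpha,p,q,V$, and $a_n\ll b_n$ means $a_n/b_n\to0$.

\paragraph{The two gradients.}
With $\partial_l=V(x_l)\cdot\nabla_{x_l}$, backpropagation through $T^\lambda/m$ returns
\[
G_n=\frac1m\sum_{l=1}^ns_l\,\partial_lT^\lambda .
\]
Let $w=\alpha p+(1-\alpha)q$ be the pooled density and put $\eta=(1-\alpha)q/w$.
Both classical statistics, divided by $m$, converge to $H=2\alpha(1-\alpha)\int pq/w$ \cite{hp,henze}.
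The divergences considered in \cite{dk} are $1-H/(2\alpha(1-\alpha))$ and $1-H$.
The density $q$ changes at the rate $-\dive(qV)$, and the first variation of $H$ in $q$ is $2(1-\alpha)(1-\eta)^2$.
The quantity that $G_n$ should estimate is therefore
\begin{equation}\label{eqn:g}
g=\frac{dH}{d\theta}=-4\int_\Omega w\,\eta(1-\eta)\,V\cdot\nabla\eta .
\end{equation}

\section{The Three Phases of the Gradient}
Our main result is the following.

\begin{thm}\label{thm:main}
For both the FR and the $k$-NN test,
\begin{enumerate}[(i)]
\item if $\lambda\gg n^{-1+1/d}$, then $\E|G_n-g|\to0$;
\item if $n^{-1-1/d}/\log n\ll\lambda\ll n^{-1+1/d}$ and $V\not\equiv0$, then $|G_n|\to\infty$ in probability;
\item if $\lambda\ll n^{-1-1/d}/\log n$, then $G_n\to0$ in probability.
\end{enumerate}
Moreover, if $g\neq0$, then $G_n\to g$ in probability if and only if $\lambda\gg n^{-1+1/d}$.
\end{thm}

To describe the size of the error we use three scales,
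\[
h=\lambda+n^{-1/d},\qquad \eps=\lambda n^{1/d},\qquad \sigma_n=\frac{\sqrt{n\eps}}{n\lambda}=\big(\lambda n^{1-1/d}\big)^{-1/2}.
\]
Heuristically, $h$ is the typical edge length, and for small $\eps$ about $n\eps$ edges are within $\lambda$ of a tie with a competitor.
Each of them adds a term of size $1/(n\lambda)$ to $G_n$, with a nearly random sign, which suggests a noise level of $\sigma_n$.
The next two theorems confirm this.

\begin{thm}\label{thm:upper}
We have $\E|G_n-g|\leq C(\sigma_n+h+\Xi_n)$, where $\Xi_n$ is defined in \eqref{eqn:xi} below and tends to zero whenever $\lambda\to0$.
For the $k$-NN test, $\Xi_n\leq Ch$.
\end{thm}

\begin{thm}\label{thm:lower}
If $V\not\equiv0$ and $n^{-1-1/d}\ll\lambda=O(n^{-1/d})$, then
\[
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{t\in\R}\ \Pr\big(|G_n-t|\leq\delta\sigma_n\big)=0 .
\]
\end{thm}

In particular, $|G_n|$ has exact order $\sigma_n$ in probability when $n^{-1-1/d}\ll\lambda\ll n^{-1+1/d}$.
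For the $k$-NN test with $d\geq4$, the error is $O(n^{-1/d})$ throughout the range $n^{-1+3/d}\leq\lambda\leq n^{-1/d}$.

\paragraph{Where the signal comes from.}
It is convenient to pass to the \emph{mixture model}, in which the pairs $(x_i,s_i)$ are iid, $x_i$ has density $w$, and $\Pr(s_i=1\mid x_i)=\eta_i:=\eta(x_i)$.
Let $X$ denote the positions and put $\bar\Delta_e=\E[\Delta_e\mid X]$.
If $e$ has end points $i,j$, then $\E[s_l\Delta_e\mid X]=\eta_l\bar\Delta_e$ for $l\neq i,j$, while
$\E[s_i\Delta_e\mid X]=\eta_i\bar\Delta_e+\eta_i(1-\eta_i)(1-2\eta_j)$.
Let $\bar\mu_{ij}$ be the sum of $\mu_e$ over the edges joining $i$ and $j$, and define
\[
W=\eta(1-\eta)V,\qquad \psi=\frac{\dive(wW)}{w},\qquad D_i=W(x_i)\cdot\nabla_{x_i},\qquad \Phi_i=\sum_{j\neq i}\bar\mu_{ij}(1-2\eta_j).
\]
We obtain the exact decomposition
\begin{equation}\label{eqn:decomp}
m\,\E[G_n\mid X]=\underbrace{\sum_{l}\sum_e\eta_l\bar\Delta_e\,\partial_l\mu_e}_{\mathcal R}
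+\underbrace{\sum_i\big(D_i+\psi(x_i)\big)\Phi_i}_{\mathcal S}
-\underbrace{\sum_i\psi(x_i)\Phi_i}_{\mathcal M}.
\end{equation}
In $\mathcal R$ all points move with one smooth field $\eta V$, and this has a negligible effect.
The term $\mathcal S$ is the divergence of a vector field on $\Omega^n$, so its variance can be bounded using first derivatives of the marginals only.
These are controlled by \eqref{eqn:cov}, however far apart the edges are.
The term $\mathcal M$ contains no derivative of the marginals, and $-\mathcal M/m$ converges to $g$.

\section{The Geometry of the $k$-NN and Friedman-Rafsky Gibbs Graphs}
The proofs rest on four properties of the two graphs.

\paragraph{Degrees.}
The classical graphs have bounded degree.
At positive temperature, \citet{dk} impose a growth condition on the expected degrees when they discuss normal approximation.
It turns out that these are always bounded.

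\begin{thm}\label{thm:degree}
There is a constant $\kappa$, depending only on $d$ and $k$, such that $\sum_{e\ni i}\mu_e\leq\kappa$ for both tests, every finite point set in $\R^d$, every vertex $i$ and every $\lambda>0$.
\end{thm}

\paragraph{Lengths and ties.}
The next two lemmas hold for independent points whose densities on $\Omega$ lie between $c$ and $C$.
They cover both fixed sample sizes and the mixture model.

\begin{lem}\label{lem:length}
$\E\sum_e|e|\mu_e\leq Cnh$.
\end{lem}

\begin{lem}\label{lem:ties}
Place the end points of an edge $e$ at $z\pm ru/2$, where $|u|=1$, and keep all other points fixed. Then, for almost every $r>0$,
\begin{equation}\label{eqn:stretch}
\frac{d\mu_e}{dr}\leq-\frac{v_e}{2\lambda}.
\end{equation}
Consequently, $\E\sum_ev_e\leq Cn\eps$, \ $\E\sum_e|e|v_e\leq Cn\lambda$ \ and \ $\E\sum_e|e|^2v_e\leq Cn\lambda h$.
\end{lem}

\paragraph{Competing edges are close.}
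Let $\diam(e,f)$ be the diameter of the set of end points of $e$ and $f$, and define, in the mixture model,
\begin{equation}\label{eqn:xi}
\Xi_n=\frac1{n\lambda}\,\E\sum_{e\neq f}|e|\,|K_{ef}|\diam(e,f).
\end{equation}
Lemma~\ref{lem:ties} gives $\Xi_n\leq C$, and we need slightly more.

\begin{lem}\label{lem:local}
For $k$-NN, $\Xi_n\leq Ch$.
For FR, $\Xi_n\leq C(h^2/\lambda)^{1/3}$, and $\Xi_n\to0$ for every sequence $\lambda\to0$.
\end{lem}

The explicit FR bound suffices for Theorem~\ref{thm:main} when $d\leq3$.
The last assertion, which is needed in higher dimensions, uses a uniqueness theorem from continuum percolation.

\section{Conclusion}
We have determined the vanishing temperatures at which the smoothed FR and $k$-NN statistics give the gradient of their limiting divergence.
Very little smoothing is needed, but a temperature that is somewhat too low produces exploding gradients before it produces vanishing ones.
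Our results concern $T^\lambda$, and hence the numerator of the $t$-statistic of \cite{dk}, whose centring is constant.
We have not analyzed the derivative of its denominator, the case $d=1$, or singular distributions.

\appendix
\section{Proofs}
We use the standard facts on weighted spanning trees from \cite[Ch.~2 and 4]{lp}, with conductances $c_e=\exp(-|e|/\lambda)$.
In particular $\mu_e=c_e/(c_e+\mathcal C_e)$, where $\mathcal C_e$ is the effective conductance between the end points of $e$ after $e$ is deleted.

\subsection{Degrees, lengths and ties}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Scale so that $\lambda=1$, and put the vertex at the origin with index $0$.
Partition $\R^d$ into finitely many cones, in each of which any two directions have cosine at least $7/8$.
It is enough to bound the contribution of one cone.
If $x,y$ lie in it and $|y|\leq|x|$, then $|x-y|\leq|x|-|y|/2$.
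With $c_j=\exp(-|x_j|)$ and $c_{jl}=\exp(-|x_j-x_l|)$, this gives
\begin{equation}\label{eqn:cone}
c_{jl}\geq\min(c_j,c_l)\exp\big(\min(|x_j|,|x_l|)/2\big).
\end{equation}
For $t=0,1,\dots$, shell $t$ consists of the points of the cone with $t\leq|x_j|<t+1$. Let $N_t$ be its size.

\emph{Friedman-Rafsky.}
By Rayleigh monotonicity we may delete all points outside the cone except the origin.
Let $\mathsf C=\mathrm{diag}(c_j)$, and let $\mathsf L$ be the weighted Laplacian of the points in the cone.
Then $\mathsf C+\mathsf L$ is the Laplacian grounded at the origin, so
\[
\sum_j\mu_{0j}=\tr\big(\mathsf C(\mathsf C+\mathsf L)^{-1}\big)=\int_0^\infty\frac{\mathcal N(\gamma)}{(1+\gamma)^2}\,d\gamma,
\]
where $\mathcal N(\gamma)$ counts the eigenvalues of $\mathsf C^{-1/2}\mathsf L\mathsf C^{-1/2}$ that are at most $\gamma$.
Suppose that all points of a set $J$ have norm at least $t$, and that $\sum_Jc_j\phi_j=0$.
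Since $\min(c_j,c_l)\geq c_jc_l/\max_Jc$, inequality \eqref{eqn:cone} yields
\[
\sum_{\{j,l\}\subseteq J}c_{jl}(\phi_j-\phi_l)^2\geq \ee^{t/2}\,\frac{\sum_Jc_j}{\max_Jc_j}\sum_Jc_j\phi_j^2 .
\]
The fraction is at least $1$, and it is at least $N_t/\ee$ if $J$ is shell $t$.

Let $t_0\leq1+2\log(1+\gamma)$ be the least non-negative integer with $\ee^{t_0/2}>\gamma$.
Impose $\sum_Jc_j\phi_j=0$ on the set of all points of norm at least $t_0$, and on each shell $t<t_0$ with $N_t\ee^{t/2-1}>\gamma$.
Impose $\phi=0$ on the remaining shells.
Every non-zero $\phi$ satisfying these constraints has $\phi^T\mathsf L\phi>\gamma\phi^T\mathsf C\phi$.
By the min-max principle,
\[
\mathcal N(\gamma)\leq2+2\log(1+\gamma)+\sum_tN_t\llbracket N_t\ee^{t/2-1}\leq\gamma\rrbracket .
\]
Integrating gives $\sum_j\mu_{0j}\leq4+\sum_t\ee^{1-t/2}<11$.

\emph{$k$-NN.}
The origin owns $k$ edges of $U$, so we only count the points that choose it.
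Fix $j$, and let $E_a$ be the $a$-th elementary symmetric polynomial in the weights $c_{jl}$, $l\neq0,j$.
The probability that $j$ chooses the origin is at most $c_jE_{k-1}/E_k$.
If $N\geq k$ of the weights are at least $bc_j$, then $kE_k\geq(N-k+1)bc_jE_{k-1}$, and the probability is at most $k/((N-k+1)b)$.

In a shell with $N_t\geq2k$ we take $N=N_t-1$ and $b=\ee^{t/2-1}$, so this shell contributes at most $2k\ee^{1-t/2}$.
List the points of the other shells as $y_1,y_2,\dots$ by increasing norm, and note that $|y_a|\geq a/(2k)-1$.
For $a>k$, applying \eqref{eqn:cone} to the $k$ predecessors of $y_a$ bounds its probability by $k\exp(-|y_{a-k}|/2)$.
Both series have sums bounded in terms of $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
Let $Z_\lambda$ be the partition function.
As a function of $1/\lambda$, $\log Z_\lambda$ is convex with derivative $-\sum_e|e|\mu_e$.
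Since $\lambda\leq h$,
\[
\sum_e|e|\mu_e\leq2h(\log Z_{2h}-\log Z_h).
\]
The sums $B_i=\sum_{j\neq i}\exp(-|x_i-x_j|/2h)$ have mean at most $Cnh^d$, and $nh^d\geq1$.

For FR, rooting each tree at the first point shows that $Z_{2h}\leq\prod_{i\geq2}B_i$.
By Jensen's inequality, $\E\log Z_{2h}\leq n\log(nh^d)+Cn$.
Next, cut $\Omega$ into $M=\lceil1/h\rceil^d\leq 2^dn$ equal cubes, ordered so that consecutive cubes are adjacent.
Join representatives of successive non-empty cubes by a path, and choose any spanning tree inside each cube.
All resulting trees have length at most $Cnh$.
If the non-empty cubes hold $N_a$ points, there are $\prod_aN_a^{N_a-2}\geq\ee^{-2n}(n/M)^n$ such trees, by Cayley's formula and convexity.
Hence $\log Z_h\geq n\log(nh^d)-Cn$, which proves the claim.

For $k$-NN, the partition function is a product over owners.
At temperature $2h$, factor $i$ is at most $B_i^k$.
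At temperature $h$ it is at least $(N/k)^k\exp(-k\rho_i/h)$, where $N=k\lceil nh^d\rceil$ and $\rho_i$ is the distance from $x_i$ to its $N$-th nearest neighbour.
The lower bound on the densities and a Chernoff bound give $\E\rho_i\leq Ch$.
So the expected logarithms of the two factors differ by at most $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
The length of $e$ grows at rate $1$.
The reverse of $e$ in the $k$-NN case is uncorrelated with $e$, and every other length changes at a rate of at most $1/2$.
Thus \eqref{eqn:stretch} follows from \eqref{eqn:cov}.

The density of $(z,u,r)$ is within constant factors of $r^{d-1}$.
Given $z$ and $u$, the variable $r$ ranges over an interval $(0,\bar r)$, because $\Omega$ is convex.
For $b\in\{0,1,2\}$, \eqref{eqn:stretch} and integration by parts give
\[
\int_0^{\bar r}r^{d-1+b}v_e\,dr\leq2\lambda(d-1+b)\int_0^{\bar r}r^{d-2+b}\mu_e\,dr .
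\]
Therefore $\E\sum_e|e|^bv_e\leq C\lambda\,\E\sum_e|e|^{b-1}\mu_e$.
For $b=1$ the last sum is $m$, and for $b=2$ we apply Lemma~\ref{lem:length}.
For $b=0$ we split the edges at length $n^{-1/d}$ to get
\begin{equation}\label{eqn:inverse}
\E\sum_e\frac{\mu_e}{|e|}\leq mn^{1/d}+Cn^2\int_0^{n^{-1/d}}r^{d-2}\,dr\leq Cn^{1+1/d}.\qedhere
\end{equation}
\end{proof}

\subsection{Competing edges}
We need the following theorem of \citet{alexander}.
For a homogeneous Poisson process in $\R^d$, almost surely and for all $r$ simultaneously, the graph joining points at distance at most $r$ has at most one infinite component.
The same holds for distances strictly less than $r$.
Indeed, the two graphs differ only when $r$ is the distance between two points of the process.
By the Mecke formula this case reduces to adding two deterministic points and using uniqueness at a fixed radius.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
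For $k$-NN, correlated edges have a common owner, so $\diam(e,f)\leq|e|+|f|$.
The sum in \eqref{eqn:xi} is then at most $2\sum_e|e|^2v_e$, and Lemma~\ref{lem:ties} applies.

For FR, take $\rho,L>0$ and let $\gamma_e$ be the sum of $|K_{ef}|$ over $f\neq e$ with $\diam(e,f)>\rho$.
By Lemma~\ref{lem:ties}, the pairs of diameter at most $\rho$ contribute at most $C\rho$ to $\Xi_n$, and those with $|e|>Lh$ contribute at most $C/L$. Thus
\begin{equation}\label{eqn:split}
\Xi_n\leq C\big(\rho+1/L+L\,\Xi_n'\big),\qquad \Xi_n'=\frac h{n\lambda}\,\E\sum_{|e|\leq Lh}\gamma_e .
\end{equation}

\emph{Step 1: the explicit bound.}
Lay down a randomly shifted grid of cubes of diameter $\rho$.
For an edge $e$ inside a cube, let $\mu^0_e$ be its marginal in the Gibbs tree of the points of that cube.
Let $\Pi$ and $\Pi^0$ be the orthogonal projections onto the weighted cycle spaces of the whole graph and of the graph in that cube.
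In the orthonormal basis indexed by the edges, the transfer current theorem gives $\Pi_{ee}=1-\mu_e$, $\Pi^0_{ee}=1-\mu^0_e$ and $|K_{ef}|=\Pi_{ef}^2$ for $f\neq e$.
The difference $\Pi-\Pi^0$ is again an orthogonal projection, and $\Pi^0_{ef}=0$ unless $f$ lies in the cube.
Hence $\gamma_e\leq\sum_f(\Pi-\Pi^0)_{ef}^2=\mu^0_e-\mu_e$.
For an edge between different cubes we use $\gamma_e\leq\mu_e$.
As $\sum\mu_e^0\leq n-1=\sum\mu_e$, the sum $\sum_e\gamma_e$ is at most twice the total marginal of the edges between different cubes.
An edge is of this kind with probability at most $C|e|/\rho$.
Lemma~\ref{lem:length} now gives $\Xi'_n\leq Ch^2/(\lambda\rho)$, and we choose $\rho=1/L=(h^2/\lambda)^{1/3}$.

\emph{Step 2: reduction to one edge.}
By Step 1, it remains to prove $\Xi_n\to0$ along subsequences on which $\eps\to0$.
By \eqref{eqn:split}, it suffices to show that $\Xi_n'\to0$ for fixed $\rho$ and $L$.
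In the coordinates of Lemma~\ref{lem:ties}, and since $nh^d$ is now bounded,
\[
\Xi_n'\leq CL^{d-1}\int_\Omega\int_{|u|=1}\E J\,du\,dz,\qquad J=\frac1\lambda\int_0^\infty\gamma_e\,dr .
\]
By \eqref{eqn:stretch} and $\gamma_e\leq v_e$ we have $J\leq2$.
So we only need $J\to0$ in probability for fixed $u$ and fixed interior $z$.
Move $z$ to the origin and multiply all lengths by $n^{1/d}$, so that the temperature becomes $\eps$.
On every bounded ball, the other $n-2$ points converge in total variation to a Poisson process of intensity $w(z)$.

\emph{Step 3: the Poisson picture.}
Add to the Poisson process the two moving vertices $x_\pm=\pm ru/2$, and consider all edges other than $e$.
For each such edge $f$, the function $r\mapsto r-|f|$ increases at a rate of at least $1/2$.
Call its zero the level of $f$; between two Poisson points this is simply the length.
Almost surely the levels are positive and distinct, and each vertex has finitely many edges below any given level.
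Let $r^*$ be the infimum, over paths from $x_+$ to $x_-$, of the largest level on the path.
Call the components formed by the edges of level less than $r^*$ clusters.
Then $x_+$ and $x_-$ lie in different clusters, and by Alexander's theorem at most one cluster is infinite.

If a finite set of vertices is a union of clusters and contains exactly one of $x_\pm$, then the least level of an edge leaving it equals $r^*$.
We may assume that the cluster $S$ of $x_+$ is finite, so the unique edge $f^*$ of level $r^*$ leaves $S$.
Let $S'$ be the cluster at its other end, and let $S''$ be the cluster of $x_-$.
If $S'\neq S''$, then $S\cup S'$ or $S''$ is a finite set of the above kind that $f^*$ does not leave, a contradiction.
So there is a simple path from $x_+$ to $x_-$ through $f^*$ whose other edges have level less than $r^*$.

At $r=r^*$ we have $|f^*|=r^*$.
By continuity there is a $\delta\in(0,r^*)$ such that, whenever $|r-r^*|\leq\delta$,
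\begin{equation}\label{eqn:gap}
\begin{aligned}
|f|&\leq|f^*|-\delta&&\text{for all $f\neq f^*$ on the path, and}\\
|f|&\geq|f^*|+\delta&&\text{for all $f\neq e,f^*$ leaving $S$.}
\end{aligned}
\end{equation}
For deterministic $\delta\leq1\leq B$, consider the event that there are $r^*\in(\delta,B]$, a set $S$ containing exactly one of $x_\pm$, an edge $f^*$ of level $r^*$ leaving $S$, and a simple path from $x_+$ to $x_-$ through $f^*$, which satisfy \eqref{eqn:gap} and involve at most $B$ vertices, all of norm at most $B$.
Its probability tends to one as $\delta\to0$ and $B\to\infty$, and it depends only on the points of norm at most $5B$.
It is therefore enough to show that $J\to0$ in probability on this event for the actual sample.

\emph{Step 4: positive temperature.}
The following estimates hold in probability, uniformly for $|r-r^*|\leq\delta$.
The sum of $\exp(-|y|)$ over the other rescaled sample points has bounded mean.
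With \eqref{eqn:gap} and $\eps\to0$, this shows that the edges $f\neq e,f^*$ leaving $S$ have total conductance $o(c_{f^*})$.
Hence $\mathcal C_e\leq(1+o(1))c_{f^*}$.
Delete $e$, apply a unit voltage between $x_+$ and $x_-$, and let $\phi_f$ be the absolute voltage drop along $f$, so that $\sum_fc_f\phi_f^2=\mathcal C_e$.
Every path edge $f\neq f^*$ has $\phi_f^2\leq\mathcal C_e/c_f=o(1)$.
It follows that $\phi_{f^*}\to1$ and $\mathcal C_e/c_{f^*}\to1$.
Since $\partial\mathcal C_e/\partial c_f=\phi_f^2$, differentiating $\mu_e=c_e/(c_e+\mathcal C_e)$ gives
\[
|K_{ef^*}|=v_e\,c_{f^*}\phi_{f^*}^2/\mathcal C_e=(1-o(1))v_e .
\]
In the original scale $\diam(e,f^*)\to0$, so $\gamma_e=o(v_e)$ by \eqref{eqn:cov}, and the window $|r-r^*|\leq\delta$ contributes $o(1)$ to $J$.
Moreover, $\mu_e\to1$ at $r^*-\delta$ and $\mu_e\to0$ at $r^*+\delta$.
By \eqref{eqn:stretch}, the other values of $r$ also contribute $o(1)$.
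\end{proof}

\subsection{The upper bound}
We start with two observations that are also used for the lower bound.

\paragraph{Influences.}
Put $a_i=\sum_{e\ni i}v_e$. By Theorem~\ref{thm:degree} and Lemma~\ref{lem:ties}, in either sampling model,
\begin{equation}\label{eqn:a}
a_i\leq\kappa,\qquad \frac1{(n\lambda)^2}\,\E\sum_ia_i^2\leq C\sigma_n^2 .
\end{equation}
From \eqref{eqn:cov} we get
\begin{equation}\label{eqn:rows}
\sum_l|\nabla_{x_l}\mu_e|\leq4v_e/\lambda,\qquad \sum_e|\nabla_{x_l}\mu_e|\leq2a_l/\lambda .
\end{equation}
Given the positions, $\lambda mG_n=\lambda\sum_{l,e}s_l\Delta_e\partial_l\mu_e$ is a multilinear polynomial of degree at most three in the labels, with no constant term.
By \eqref{eqn:rows},
\begin{equation}\label{eqn:infl}
\text{the absolute coefficients of the monomials containing $s_i$ sum to at most $Ca_i$.}
\end{equation}

\paragraph{Neutral points.}
After a random reordering, the model with fixed sample sizes is the mixture model conditioned on $\sum_is_i=n_2$.
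Let $0<c_0\leq\min(\min p,\min q)$.
Independently mark each point as \emph{neutral}, with probability $c_0/p(x_i)$ if $s_i=0$ and $c_0/q(x_i)$ if $s_i=1$.
Let $\mathcal F$ be generated by the positions, the marks and the labels of the points that are not neutral.
In the mixture model, given $\mathcal F$, the neutral labels are iid with mean $1-\alpha$.
With fixed sample sizes, they are thus a uniformly random arrangement of $N_1$ zeros and $N_2$ ones, where $N_j\sim\mathrm{Bin}(n_j,c_0)$ is determined by $\mathcal F$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first work in the mixture model.
The labels are independent given $X$, so the Efron-Stein inequality, \eqref{eqn:infl} and \eqref{eqn:a} give $\E|G_n-\E[G_n\mid X]|\leq C\sigma_n$.
We now treat the three terms of \eqref{eqn:decomp}.

\emph{The term $\mathcal R$.}
Let $b_f=\sum_l\eta_l\partial_l|f|$. Since $\eta V$ is Lipschitz, $|b_f|\leq C|f|$. By \eqref{eqn:cov},
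\[
\mathcal R=-\frac1\lambda\sum_{e,f}\bar\Delta_eK_{ef}b_f=-\frac1\lambda\sum_{e\neq f}(\bar\Delta_e-\bar\Delta_f)K_{ef}b_f .
\]
As $|\bar\Delta_e-\bar\Delta_f|\leq C\diam(e,f)$, we have $\E|\mathcal R|/m\leq C\Xi_n$.

\emph{The term $\mathcal S$.}
Write $A_i=D_i+\psi(x_i)$.
Because $W$ is tangent to the boundary, $\E[F\,A_iF']=-\E[(D_iF)F']$ for smooth $F,F'$.
For $i\neq j$ the operators $D_i$ and $A_j$ commute, and two integrations by parts give
\[
\E[(A_iF)(A_jF')]=\E[(D_jF)(D_iF')].
\]
Both sides are continuous on the Sobolev space $H^1$, so this also holds for the Lipschitz functions $\Phi_i,\Phi_j$.
We have $|\Phi_i|\leq\kappa$, and $\sum_j|D_j\Phi_i|\leq Ca_i/\lambda$ by \eqref{eqn:rows}. Therefore
\[
\E\mathcal S^2=\sum_i\E(A_i\Phi_i)^2+\sum_{i\neq j}\E[D_j\Phi_i\,D_i\Phi_j]
\leq Cn+2\sum_{i,j}\E(D_j\Phi_i)^2\leq Cn+\frac C{\lambda^2}\E\sum_ia_i^2 ,
\]
and $\E|\mathcal S|/m\leq C(n^{-1/2}+\sigma_n)$.

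\emph{The term $\mathcal M$.}
Let $\chi=\psi(1-2\eta)$.
The coefficient of $\mu_e$ in $\mathcal M$ is $2\chi(x_i)+O(|e|)$, where $i$ is either end point of $e$.
For each valid $U$, assign every edge to its owner ($k$-NN), or to its end point farther from vertex $1$ in the tree (FR).
Every vertex then receives $k$ edges, or every vertex but one receives one edge.
Averaging over $U$ gives
\[
\frac{\mathcal M}m=\frac2n\sum_i\chi(x_i)+O\Big(\frac{1+\sum_e|e|\mu_e}{n}\Big).
\]
By \eqref{eqn:g}, $2\int\chi w=2\int(1-2\eta)\dive(wW)=4\int wW\cdot\nabla\eta=-g$.
So Lemma~\ref{lem:length} yields $\E|\mathcal M/m+g|\leq C(n^{-1/2}+h)$.
Since $n^{-1/2}\leq h$, the bound is proved in the mixture model.

\emph{Fixed sample sizes.}
Let $N=N_1+N_2$.
The event $N<c_0n/2$ has exponentially small probability.
Since $|G_n|\leq C\sum_ia_i/(n\lambda)$, Cauchy-Schwarz and \eqref{eqn:a} show that it contributes at most $C(\sigma_n+h)$ to $\E|G_n-g|$.
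We restrict to its complement.
Draw $N_2'\sim\mathrm{Bin}(N,1-\alpha)$, and change $|N_2'-N_2|$ uniformly chosen neutral labels of the appropriate kind, so that $N_2'$ neutral labels equal one.
Call the new gradient $G_n'$.
The new neutral labels are iid given $\mathcal F$.
Hence the new sample has density
\[
\Pr\Big(\sum_is_i=n_2\Bigm|\mathcal F\Big)\Big/\Pr\Big(\sum_is_i=n_2\Big)\leq C\sqrt{n/N}\leq C
\]
with respect to the mixture model, and $G_n'$ satisfies the required bound.
Given $\mathcal F$ and $N_2'$, each neutral label is changed with probability $|N_2'-N_2|/N$, and $\E(N_2'-N_2)^2\leq Cn$.
By \eqref{eqn:infl}, Cauchy-Schwarz and \eqref{eqn:a},
\[
\E\big[|G_n-G_n'|;\,N\geq c_0n/2\big]\leq\frac C{n^2\lambda}\E\Big[|N_2'-N_2|\sum_ia_i\Big]\leq C\sigma_n .
\]
The statements about $\Xi_n$ are Lemma~\ref{lem:local}.
\end{proof}

\subsection{The lower bound}
From now on the sample sizes are fixed.
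We use two known facts about a multilinear polynomial $F$ of degree at most three in independent uniform signs.
\begin{enumerate}[(A)]
\item Suppose that $F$ has variance $b^2$ and that, for each sign, the squared coefficients of the monomials containing it sum to at most $\tau b^2$.
Then $\sup_t\Pr(|F-t|\leq\delta b)\leq C(\delta^{1/3}+\tau^c)$, with absolute constants.
This is the invariance principle \cite{moo} combined with the Carbery-Wright inequality \cite{cw}.
\item Suppose that $F$ has $r$ pairwise disjoint cubic monomials with coefficients of absolute value at least $1$.
Then $\sup_t\Pr(|F-t|\leq1/2)$ is bounded by a function of $r$ that tends to zero as $r\to\infty$ \cite{mnv}.
\end{enumerate}

\begin{lem}\label{lem:poly}
Let $V\not\equiv0$.
Suppose that either $\eps=O(1)$ and $\omega=1$, or $n\eps=O(1)$ and $\omega=(\log n)/(2d)$.
For every sufficiently large constant $L$, $\lambda mG_n$ has the law of a random multilinear polynomial of degree at most three, evaluated at independent uniform signs, with the following properties.
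The absolute coefficients of the monomials containing any given sign sum to at most $C$.
There are $Y$ disjoint cubic monomials with absolute coefficients at least $c\,\ee^{-\omega}$, where
\begin{enumerate}[(a)]
\item $\Pr(Y\geq c_Ln\eps\omega)\geq1-C/L-o(1)$ if $n\eps\omega\to\infty$;
\item $\liminf\Pr(Y\geq1)>0$ if $\liminf n\eps\omega>0$.
\end{enumerate}
The constants may depend on the bound on $\eps$, but only $c_L>0$ depends on $L$.
\end{lem}

\begin{proof}
\emph{Step 1: isolated ties.}
For FR, read $k=1$ in this step.
Choose a unit vector $u$ and a ball in $\Omega$ on which $V\cdot u\geq|V|/2\geq c$.
Let $R=Ln^{-1/d}$, so that $R/\lambda\geq cL$ and $\omega\lambda\leq R/20$.
Pack the chosen ball with $\Theta(n/L^d)$ disjoint balls of radius $4R$.
Call one of these, with centre $z$, a \emph{pattern} if it contains exactly the following points:
\begin{itemize}
\item $k$ points within $R/20$ of $z$, one of which is called $x_i$;
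\item two points $x_j,x_l$ within $R/20$ of $z+Ru$;
\item $k-1$ points within $R/20$ of $z+1.4Ru$;
\end{itemize}
and if $x_i,x_j,x_l$ are neutral and satisfy $\big||x_i-x_j|-|x_i-x_l|\big|\leq\omega\lambda$.
Each ball is a pattern with probability at least $c_L\eps\omega$.
By the multinomial formula, two balls are both patterns with probability $1+o(1)$ times the product of their probabilities, uniformly over pairs.
So the number $Y_0$ of patterns satisfies $\E Y_0\geq c_Ln\eps\omega$ and $\E Y_0^2\leq\E Y_0+(1+o(1))(\E Y_0)^2$.

A pattern is \emph{good} if the points $y$ outside its ball satisfy $\sum_y\exp(-|y-z|/R)\leq L^{d+1}$.
Conditionally on the pattern this sum has mean at most $CL^d$, so the pattern is good with probability at least $1-C/L$.
The Chebyshev and Markov inequalities give (a) for the number of good patterns, and the second moment method gives (b).

\emph{Step 2: the cubic coefficient.}
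Fix a good pattern, and let $e,f$ be the edges from $i$ to $j$ and from $i$ to $l$.
Put $\zeta=\exp(-R/(5\lambda))$.
The edges from $i,j,l$ to points outside the ball have total weight at most $C\min(c_e,c_f)$ times
\[
\sum_y\exp\big(-(|y-z|-3R)/\lambda\big)\leq\ee^4L^{d+1}\exp(-R/\lambda)\leq C\zeta .
\]
We claim that an event $\mathcal E$ of Gibbs probability $1-O(\zeta)$ has the following properties.
On $\mathcal E$ exactly one of $e,f$ is present, every other edge among $i,j,l$ has a fixed state, and exchanging $e$ and $f$ preserves $\mathcal E$.

For $k$-NN, let $\mathcal E$ say that $i$ chooses the other points of the first group and one of $j,l$, and that $j$ and $l$ choose each other and the third group.
If this fails, an edge can be replaced by one with the same owner that is shorter by at least $R/5$ and has length at most $1.1R$.
Summing the weight ratios of these replacements gives $O(\zeta)$.
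For FR, let $\mathcal E$ say that $jl$ and one of $e,f$ are present.
The probability that an edge is absent is at most the total conductance of the other edges at one of its end points, divided by its own conductance.
Apply this to $jl$ at $j$, and to $e$ at $i$ in the graph with $f$ deleted.
This proves the claim.

The exchange changes weights by a factor of at most $\ee^\omega$, so $v_e,v_f\geq c\,\ee^{-\omega}$.
By \eqref{eqn:cov},
\[
\sum_{e'\neq e,f}|K_{ee'}|=v_e+K_{ef}=\Cov\big(\llbracket e\in U\rrbracket,\llbracket e\in U\rrbracket+\llbracket f\in U\rrbracket\big)=O(\zeta),
\]
and likewise for $f$.
The other edges among $i,j,l$ have variance $O(\zeta)$.
Hence the coefficient of $s_is_js_l$ in $\lambda mG_n$ is
\[
\beta_{ijl}=-2\lambda\big(\partial_l\bar\mu_{ij}+\partial_j\bar\mu_{il}+\partial_i\bar\mu_{jl}\big)
=-2\big(v_e\,\partial_l|f|+v_f\,\partial_j|e|\big)+O(\zeta).
\]
The vectors $x_j-x_i$ and $x_l-x_i$ make an angle of at most $\arcsin(1/10)$ with $u$, so $\partial_j|e|\geq c$ and $\partial_l|f|\geq c$.
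Also $\zeta\ee^\omega\leq\exp(-3R/(20\lambda))$, which is small for large $L$.
Thus $|\beta_{ijl}|\geq c\,\ee^{-\omega}$.

\emph{Step 3: independent signs.}
With probability tending to one, $N_1,N_2\geq cn$.
There are at most $Cn/L^d$ good patterns, which is then less than $\min(N_1,N_2)/12$ for large $L$.
Give each of their distinguished points $i,j,l$ a separate partner $i',j',l'$, chosen uniformly among the remaining neutral points.
Independently for each point, swap its label with that of its partner with probability $1/2$.
This preserves the law of the labels given $\mathcal F$.
Condition on everything but the swaps.
Each pair with different labels is now described by an independent uniform sign $\xi_i$, through $s_i=(1+\xi_i)/2$ and $s_{i'}=(1-\xi_i)/2$.
The bound on the coefficients containing one sign follows from \eqref{eqn:infl} and \eqref{eqn:a}.

Reveal the labels pattern by pattern.
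At each stage, all three pairs have different labels with conditional probability at least $c$.
In that case the coefficient of $\xi_i\xi_j\xi_l$ is one eighth of a signed sum of $\beta_{ijl}$ and seven other cubic coefficients, each of which involves a partner.
A partner is uniform over at least $cn$ points even when the other partners are given.
So by \eqref{eqn:infl} each of the seven has expected absolute value at most $C/n\ll\ee^{-\omega}$.
By Markov's inequality, they are negligible for all but a fraction $o(1)$ of the good patterns, with probability tending to one.
Statements (a) and (b) therefore pass from the number of good patterns to $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here $\eps=O(1)$ and $n\eps\to\infty$. Apply Lemma~\ref{lem:poly}(a) with $\omega=1$.
With probability at least $1-C/L-o(1)$, the polynomial has variance at least $c_Ln\eps$, and (A) applies with $\tau\to0$.
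Since $\lambda m\sigma_n\leq C\sqrt{n\eps}$, the limit superior in the theorem is at most $C_L\delta^{1/3}+C/L$.
Let $\delta\to0$, and then $L\to\infty$.
\end{proof}

\subsection{The three phases}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Theorem~\ref{thm:upper}, because $\sigma_n\to0$.

For (ii), we have $\sigma_n\to\infty$ and $n\eps\log n\to\infty$, and $\eps=O(1)$ because $d\geq2$.
Passing to subsequences, we may assume that $n\eps\to\infty$ or that $n\eps=O(1)$.
The first case is covered by Theorem~\ref{thm:lower}.
In the second, apply Lemma~\ref{lem:poly}(a) with $\omega=(\log n)/(2d)$.
Since $n\lambda=O(n^{-1/d})$, the resulting cubic coefficients of $G_n$ have absolute value at least
\begin{equation}\label{eqn:big}
c\,\ee^{-\omega}/(n\lambda)\geq c\,n^{1/(2d)},
\end{equation}
and their number tends to infinity.
By (B), $\limsup\Pr(|G_n|\leq t)\leq C/L$ for every fixed $t$, and we let $L\to\infty$.

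For (iii), put $M=\log(n^2/\lambda)$. The hypothesis implies $\lambda M\ll n^{-1-1/d}$.
Call an edge active if $|\log(\mu_e/(1-\mu_e))|\leq M$.
By \eqref{eqn:stretch}, the logarithm decreases in $r$ at a rate of at least $1/(2\lambda)$.
So the values $r\in(0,\bar r)$ at which $e$ is active form an interval $I$ of length at most $4\lambda M$.
If $I$ is non-empty with left end $r_0$, then $\mu_e\geq1/2$ on $(0,r_0)$, and hence
\[
\int_Ir^{d-1}dr\leq4\lambda M(r_0+4\lambda M)^{d-1}\leq C\lambda M\int_0^{\bar r}r^{d-2}\mu_e\,dr+C(\lambda M)^d .
\]
By \eqref{eqn:inverse}, the expected number of active edges is at most $C\lambda Mn^{1+1/d}+Cn^2(\lambda M)^d\to0$.
If no edge is active, then $\sum_ev_e\leq n^2\ee^{-M}=\lambda$, and \eqref{eqn:rows} gives $|G_n|\leq C/n$.

Finally, suppose that $g\neq0$ and that $\lambda n^{1-1/d}$ does not tend to infinity.
Along a subsequence, $\sigma_n\geq c$, $\eps=O(1)$, and one of three cases occurs.
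If $n\eps\to\infty$, Theorem~\ref{thm:lower} excludes convergence in probability to any constant.
If $n\eps\log n\to0$, then $G_n\to0\neq g$ by (iii).
Otherwise, $n\eps=O(1)$ and $n\eps\log n\geq c$.
By Lemma~\ref{lem:poly}(b), with probability bounded below, $G_n$ has a cubic coefficient as large as in \eqref{eqn:big}.
Whatever the other signs are, at least one of the eight values of the three signs in that monomial then gives $|G_n|\geq c\,n^{1/(2d)}$.
So $G_n$ does not converge to $g$ in this case either.
\end{proof}

\end{document}
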